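# Tail bounds for a sum of few-body observables in arbitrary quantum states and the optimal margin $N^{1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that two observables $A$ and $B$, measured on separate copies of a quantum state, exceed the values $a$ and $b$ with probabilities adding up to $\epsilon$. How likely is $A+B$ to exceed $a+b$ by a margin $x>0$? For commuting observables the probability is at most $\epsilon$. For few-body observables of bounded local strength on $N$ spins, and for every state, we prove that it is at most $C\sqrt\epsilon+C\exp(-cx^{3/2}/\sqrt N)$. Two collective spin components show that both terms are needed. Even for $\epsilon=0$, their sum can overshoot by order $N^{1/3}$ with probability bounded away from zero. For margins $o(\sqrt N)$, the square root is optimal up to a factor of order $\log(1/\epsilon)$. We also prove Hölder's inequality for the moment generating functions of any number of such observables, with an error of the optimal order $N|\tau|^3$ in the exponent.

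## 1. Introduction

The probability distribution of a many-body observable is often hard to obtain even when it is a sum of simple parts. The energy of a spin chain is an example: the even bonds and the odd bonds are each easy to measure, but their sum is not. Kuwahara [1] showed that for few-body observables the distributions of the parts constrain that of the sum, with no assumption on the state. His inequality compares the logarithms of the moment generating functions. For an average of $n\ge2$ observables on $N$ spins, its error is of order $N\tau^2\log n$.

Classical probability has a more direct tool, the union bound:

$$
\Pr(A+B\ge a+b+x)\le \Pr(A>a)+\Pr(B>b),\qquad x>0. \tag{1}
$$

It uses one value of each distribution function. After optimization over the thresholds, it solves Kolmogorov's problem on sums with given marginals [2, 3]. We ask how large the margin $x$ must be for a bound of this kind to hold for few-body observables. In the simplest case, if $A\le a$ and $B\le b$ hold with certainty, how far can $A+B$ exceed $a+b$?

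A bound on the operator norms does not suffice. Take one qubit in the state $|0\rangle$, with $A=-N|+\rangle\langle+|$ and $B=N|1\rangle\langle1|$. Both observables are nonpositive with certainty, yet $A+B=N/\sqrt2$ with probability $\sin^2(\pi/8)$. For few-body observables, $\|[A,B]\|=O(N)$ suggests a margin of order $\sqrt N$, and this is what the inequality of [1] gives.

We show that the correct margin is $N^{1/3}$, the scale set by the double commutators. Fix the locality and the local strength of the observables, and let the right-hand side of (1) be at most a small fixed $\epsilon$. As $N\to\infty$, the largest possible left-hand side behaves as follows (Corollary 6).

| Margin | Largest probability |
|---|---|
| $x=O(N^{1/3})$ | bounded away from zero, even for $\epsilon=0$ |
| $N^{1/3}\ll x\ll N^{1/2}$ | between $c\sqrt\epsilon/\log(1/\epsilon)$ and $C\sqrt\epsilon$ |
| $N^{1/2}\ll x\ll N$ | tends to the classical value $\epsilon$ |

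We also replace the error $N\tau^2\log n$ of [1] by $N|\tau|^3$. In particular, the factor $\log n$, whose necessity was left open there, is not needed.

Two lines of earlier work are closely related. The first proves concentration for particular classes of states, including states with finite correlation length, high-temperature Gibbs states and outputs of shallow circuits [4–7]. These bounds use the structure of the state, and they become informative for deviations of order $\sqrt N$ or larger. For arbitrary states, the closest results we know are those of [1].

The second concerns a single canonical pair $q,p$. Quantum backflow [8] is a violation of (1) for this pair. The largest additive violation was studied by Trillo, Le and Navascués [9] and by Paterek and Goussev [10], who estimate it numerically as $0.1281$. The argument of [9] combines a support property of Wigner functions with Werner's bound on their integrals over wedges [11]. Our main proof follows the same geometric idea. General few-body observables obey no canonical commutation relation, so we have to construct wedge operators for them and prove both properties uniformly in $N$. The inequality usually called the quantum union bound [12] concerns sequential measurements, which is a different problem.

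Section 2 gives the setup and three lemmas. Section 3 states the upper bounds, and Section 4 states the lower bounds. The proofs are in Section 5, and Section 6 lists open problems.

## 2. Notation and general setup

We consider $N$ finite-dimensional spins with no assumed geometry. A Hermitian operator $O$ is *$k$-local and $g$-extensive* if

$$
O=\sum_{1\le|X|\le k}o_X,\qquad \sum_{X\ni i}\|o_X\|\le g\quad\text{for every spin } i,
$$

where $o_X$ acts on the spins in $X$. We denote this class by $\mathcal F$. It is convex and closed under $O\mapsto-O$, and its members satisfy $\|O\|\le gN$. We put

$$
\lambda:=2gk,\qquad \eta:=(\lambda gN)^{1/2},\qquad \xi:=(\lambda^2gN)^{1/3}.
$$

Spectral projections are written $\Pi^A_{\ge x}$, $\Pi^A_{\le x}$, and so on. For a state $\rho$,

$$
\Pr(A\ge x):=\operatorname{tr}(\rho\,\Pi^A_{\ge x}),\qquad M(A,\tau):=\log\operatorname{tr}(\rho\,e^{\tau A}).
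$$

From now on, $c$ and $C$ denote positive absolute constants that may change from line to line.

Let $\Phi$ be the standard normal distribution function. For $\sigma,\tau>0$,

$$
\Phi(y/\sigma)=\frac1{2\pi}\int_{-\infty}^{\infty}e^{\zeta y+\sigma^2\zeta^2/2}\,\frac{dt}{\zeta},\qquad \zeta=\tau+it. \tag{2}
$$

Indeed, both sides have the same derivative in $y$ and vanish as $y\to-\infty$.

### 2.1. Preliminaries

The first lemma is the standard commutator bound [13], also quoted in [1].

**Lemma 1.** *For $O_0,\dots,O_n\in\mathcal F$,*

$$
\|[O_n,[\cdots,[O_1,O_0]\cdots]]\|\le n!\,\lambda^n gN .
$$

It holds because each local term involves at most $mk$ spins before the $m$th commutator is taken. That commutator therefore multiplies the sum of the norms of the terms by at most $2gmk$.

The second lemma bounds products of exponentials whose Hermitian exponents cancel. It rests on the familiar absence of second-order errors in symmetric splitting formulas [14].

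**Lemma 2.** *Let $O_j\in\mathcal F$ and $z_j\in\mathbb C$ satisfy $\sum_{j=1}^p(\operatorname{Re}z_j)O_j=0$. Put*

$$
V=e^{z_1O_1}\cdots e^{z_pO_p},\qquad r=\sum_j|z_j|,\qquad r_0=\sum_j|\operatorname{Re}z_j|.
$$

*Then*

$$
\log\|V\|\le2\eta^2r^2. \tag{3}
$$

*If the product is symmetric, meaning $z_j=z_{p+1-j}$ and $O_j=O_{p+1-j}$, then also*

$$
\log\|V\|\le4\xi^3r^3\qquad\text{and}\qquad\log\|V\|\le41\,\xi^3r_0r^2. \tag{4}
$$

The third lemma takes the place of Werner's bound. For a canonical pair $H,D$, the operator $T$ below is the Weyl quantization of a smoothed quadrant. The lemma makes no assumption on the size of $[H,D]$ itself.

**Lemma 3.** *Let $H,D$ be Hermitian matrices of any size with $\|[H,[H,D]]\|\le1$ and $\|[D,[D,H]]\|\le1$. Let $D=\sum_d dP_d$ be the spectral decomposition. Then*

$$
T:=\sum_{d,d'}\Phi\Big(\frac{d+d'}2\Big)P_d\,\Phi(H)\,P_{d'}
$$

*satisfies $\|T\|\le C$.*

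## 3. Upper bounds on the distribution of a sum

Our main result is the following.

**Theorem 1.** *Let $A,B\in\mathcal F$, let $\rho$ be any state, and let $a,b\in\mathbb R$. Put $\epsilon=\Pr(A>a)+\Pr(B>b)$. Then, for all $x\ge0$,*

$$
\Pr(A+B\ge a+b+x)\le C\sqrt\epsilon+C\exp\big[-c\,(x/\xi)^{3/2}\big]. \tag{5}
$$

No information is needed on how the probability $\epsilon$ is distributed above the thresholds. It may sit at a distance of order $N$ and dominate the moment generating functions.

For margins much larger than $\sqrt N$, the classical bound returns with its classical constant.

**Proposition 2.** *Under the assumptions of Theorem 1,*

$$
\sqrt{\Pr(A+B\ge a+b+x)}\le\sqrt\epsilon+C\exp\big[-c\,(x/\eta)^2\big].
$$

For moment generating functions we can treat any number of observables.

**Theorem 3.** *Let $A=\sum_{j=1}^nw_jA_j$, where $A_j\in\mathcal F$, $w_j\ge0$ and $\sum_jw_j=1$. For every state and every real $\tau$,*

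$$
M(A,\tau)\le\sum_{j=1}^nw_jM(A_j,\tau)+256\,\lambda^2gN|\tau|^3. \tag{6}
$$

*In particular, if $\Pr(A_j>a_j)=0$ for all $j$, then for $x\ge0$,*

$$
\Pr\Big(A\ge\sum_jw_ja_j+x\Big)\le\exp\Big[-\frac1{42}(x/\xi)^{3/2}\Big]. \tag{7}
$$

## 4. Optimality of the bounds

One-body observables suffice for the lower bounds. On $N$ qubits let $J_x=\frac12\sum_i\sigma_i^x$ and $J_y=\frac12\sum_i\sigma_i^y$. The first result matches the second term of (5).

**Theorem 4.** *For all sufficiently large $N$ and every $0\le x\le cN$, there are a pure state and a number $a$ such that*

$$
\Pr(J_x>a)=\Pr(J_y>a)=0,\qquad
\Pr(J_x+J_y\ge2a+x)\ge c\exp\big(-Cx^{3/2}/\sqrt N\big).
$$

Section 3 of [1] treats observables that are sums of non-overlapping local terms and are confined with certainty to a symmetric interval. Their average then has a tail bound that does not involve $N$. Theorem 4 shows that no such bound holds under confinement from one side.

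It also shows that the order of the error in (6) is optimal. For $0<\tau\le1$, take $x=\delta N\tau^2$ with a small absolute constant $\delta$. The resulting state has $M(J_x,\tau)\le\tau a$ and $M(J_y,\tau)\le\tau a$, whereas

$$
M\big(\tfrac12(J_x+J_y),\tau\big)\ge\tau a+cN\tau^3-C .
$$

The next result concerns the first term of (5).

**Theorem 5.** *Fix a sufficiently small $\epsilon>0$, and let $0\le x_N=o(\sqrt N)$. For all sufficiently large $N$ there is a pure state with*

$$
\Pr(J_x>0)+\Pr(J_y>0)\le\epsilon,\qquad
\Pr(J_x+J_y\ge x_N)\ge\frac{\sqrt\epsilon}{5\log(1/\epsilon)} .
$$

To combine these results, consider $N$ qubits with $g=1$ and a fixed $k\ge1$. Let $W_N(x,\epsilon)$ be the supremum of $\Pr(A+B\ge a+b+x)$ over all states, all $A,B\in\mathcal F$, and all $a,b$ with $\Pr(A>a)+\Pr(B>b)\le\epsilon$.

**Corollary 6.**

1. *If $0\le x_N=O(N^{1/3})$, then $\liminf_N W_N(x_N,0)>0$.*
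2. *If $x_N/N^{1/3}\to\infty$ and $x_N/\sqrt N\to0$, then for sufficiently small $\epsilon>0$,*
$$
\frac{\sqrt\epsilon}{5\log(1/\epsilon)}\le\liminf_NW_N(x_N,\epsilon)\le\limsup_NW_N(x_N,\epsilon)\le C\sqrt\epsilon .
$$
3. *If $x_N/\sqrt N\to\infty$ and $x_N\le N$, then $W_N(x_N,\epsilon)\to\epsilon$ for $0\le\epsilon\le1$.*

## 5. Proof of results

### 5.1. Proof of Lemma 2

If $r\lambda>1/2$, the trivial bound $\log\|V\|\le rgN$ implies (3) and the first bound in (4). So assume $r\lambda\le1/2$.

Put $Y_j=z_jO_j$ and $V(s)=e^{sY_1}\cdots e^{sY_p}$. Then $V'(s)=G(s)V(s)$, where

$$
G(s)=\sum_je^{s\,\mathrm{ad}_{Y_1}}\cdots e^{s\,\mathrm{ad}_{Y_{j-1}}}(Y_j)=\sum_{n\ge0}s^nG_n .
$$

Lemma 1 and the multinomial theorem give $\|G_n\|\le r^{n+1}\lambda^ngN$. The term $G_0=\sum_jY_j$ is anti-Hermitian, so it does not contribute to the growth of the norm. Hence

$$
\log\|V\|\le\int_0^1\|G(s)-G_0\|\,ds\le\sum_{n\ge1}\frac{\|G_n\|}{n+1}\le\eta^2r^2 .
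$$

For a symmetric product, $G_1=\sum_{i<j}[Y_i,Y_j]$ vanishes, because the substitution $(i,j)\mapsto(p+1-j,p+1-i)$ reverses its sign. The sum then starts at $n=2$ and is at most $\xi^3r^3$. This proves (3) and the first bound in (4) for all $r$.

For the second bound in (4), we may assume $r_0>0$. Replace $z_j$ by $s\operatorname{Re}z_j+i\operatorname{Im}z_j$ with $s\in\mathbb C$. The hypotheses remain valid, and the logarithm $v(s)$ of the norm of the product is subharmonic in $s$.

On the imaginary axis the product is unitary, so $v=0$. On the circle $|s|=r/r_0$, the first bound gives $v\le4\xi^3(2r)^3$. In the right half-disc, the harmonic measure of the arc seen from $s=1$ is $\frac4\pi\arctan(r_0/r)$. Therefore

$$
\log\|V\|=v(1)\le\frac{128}\pi\xi^3r_0r^2\le41\,\xi^3r_0r^2 .\qquad\square
$$

### 5.2. Proof of Lemma 3

In this proof $O(1)$ denotes an operator whose norm is bounded by an absolute constant. Put

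$$
X=\Phi(H),\qquad f=\sqrt{\Phi'(H)},\qquad\Gamma=i[D,H].
$$

For $m\in\mathbb Z$, let $E_m$ be the spectral projection of $D$ onto $[m,m+1)$. We first bound the blocks $E_mXE_n$ and then sum them.

*Step 1: the commutator of $D$ and $X$.* The hypothesis gives $\|[\Gamma,e^{itH}]\|\le|t|$. We have

$$
X=\frac12+\frac1{2\pi}\int\frac{e^{itH}-1}{it}e^{-t^2/2}dt,\qquad
i[D,e^{itH}]=it\int_0^1e^{istH}\,\Gamma\,e^{i(1-s)tH}ds .
$$

Moving $\Gamma$ to the left gives $i[D,X]=\Gamma f^2+O(1)$. Since $\sqrt{\Phi'}$ is a Gaussian, its Fourier representation also gives $[\Gamma,f]=O(1)$. Thus

$$
i[D,X]=f\Gamma f+O(1). \tag{8}
$$

*Step 2: an uncertainty estimate.* We claim that

$$
Q_m:=\big\||\Gamma|^{1/2}fE_m\big\|\le C. \tag{9}
$$

We use Kato's positive commutator argument [15], correcting the sign of $\Gamma$ by the operator

$$
S=\frac2\pi\arctan\Gamma=\frac1\pi\int_1^\infty\big[(\Gamma+it)^{-1}+(\Gamma-it)^{-1}\big]dt .
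$$

It satisfies $\|S\|\le1$ and $S\Gamma=|\Gamma|+O(1)$. For $R=(\Gamma\pm it)^{-1}$ we have

$$
[Y,R]=-R[Y,\Gamma]R,\qquad\|R\|\le t^{-1},\qquad\big\|R|\Gamma|^{1/2}\big\|\le t^{-1/2}.
$$

Taking $Y=D$ and $Y=f$ and integrating over $t$, we obtain

$$
[D,S]=O(1),\qquad[f,S]\,|\Gamma|^{1/2}=O(1).
$$

Since $\|(D-m)E_m\|\le1$, every operator $Y$ satisfies $\|E_m[D,Y]E_m\|\le2\|Y\|$. The identity $S[D,X]=[D,SX]-[D,S]X$ and (8) then give $E_mSf\Gamma fE_m=O(1)$. Consequently,

$$
Q_m^2\le\|E_mfS\Gamma fE_m\|+C\le\|E_m[f,S]\Gamma fE_m\|+C\le CQ_m+C,
$$

which proves (9).

By (8) and (9), $E_m[D,X]E_n=O(1)$. This operator also equals $(m-n)E_mXE_n+O(1)$. Hence

$$
\|E_mXE_n\|\le\frac C{1+|m-n|}. \tag{10}
$$

*Step 3: summation of the blocks.* For fixed $m,n$, expand

$$
\theta(\alpha,\beta):=\Phi\Big(\frac{m+n+\alpha+\beta}2\Big)-\Phi(m+\alpha)=\sum_{p,q\ge0}\theta_{pq}\alpha^p\beta^q .
$$

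Then

$$
E_m\big(T-\Phi(D)X\big)E_n=\sum_{p,q}\theta_{pq}(D-m)^pE_mXE_n(D-n)^q .
$$

By Cauchy's estimates, $\sum|\theta_{pq}|\le4\sup|\theta|$, with the supremum taken over complex $|\alpha|,|\beta|\le2$.

In the strip $|\operatorname{Im}w|\le2$, the entire function $\Phi$ is bounded, with $|\Phi(w)|\le Ce^{\operatorname{Re}w}$ and $|1-\Phi(w)|\le Ce^{-\operatorname{Re}w}$. Thus $\sup|\theta|\le C$ always, and $\sup|\theta|\le Ce^{-\min(|m|,|n|)}$ if $mn>0$.

If $mn\le0$, then $|m|+|n|=|m-n|$. If $mn>0$, then $|m|+|n|=|m-n|+2\min(|m|,|n|)$. In both cases (10) yields

$$
\big\|E_m\big(T-\Phi(D)X\big)E_n\big\|\le\frac C{1+|m|+|n|}.
$$

By Hilbert's inequality, the matrix on the right is bounded on $\ell^2(\mathbb Z)$. Since $\|\Phi(D)X\|\le1$, the lemma follows. $\square$

### 5.3. Proof of Theorem 1

Put

$$
A'=A-a,\qquad B'=B-b,\qquad H=\frac{A'+B'}2,\qquad D=\frac{A'-B'}2 .
$$

Classically, the event $H\ge x/2$ splits into two wedges: $A'$ is positive where $D\ge0$, and $B'$ is positive where $D\le0$. We construct an operator for each wedge.

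Let $K=1353$. We may assume $x\ge20K\xi$, since otherwise (5) is trivial for suitable constants. Define $\tau,\sigma>0$ by

$$
\tau^2=\frac x{20K\xi^3},\qquad\sigma^2=4K\xi^3\tau .
$$

Then $\tau\xi\ge1$, $\sigma\ge2\xi$ and $\sigma^2\tau=x/5$. With $D=\sum_ddP_d$, put

$$
X=\Phi\Big(\frac{H-x/2}\sigma\Big),\qquad
T_\pm=\sum_{d,d'}\Phi\Big(\pm\frac{d+d'}{2\sigma}\Big)P_dXP_{d'} .
$$

Because $\Phi(y)+\Phi(-y)=1$,

$$
\Pi^{A+B}_{\ge a+b+x}\le2X=2(T_++T_-). \tag{11}
$$

By Lemma 1, the double commutators of $H$ and $D$ have norm at most $2\xi^3\le\sigma^3$. Lemma 3, applied to $(H-x/2)/\sigma$ and $\pm D/\sigma$, gives $\|T_\pm\|\le C$.

We next show that $T_+$ nearly vanishes on the subspace where $A'\le0$. Using (2) twice, with $\zeta=\tau+it$ and $\omega=\tau+iu$, we find

$$
e^{-\tau A'/2}T_+e^{-\tau A'/2}
=\frac1{4\pi^2}\iint e^{-\zeta x/2+\sigma^2(\zeta^2+\omega^2)/2}\,V\,\frac{dt\,du}{\zeta\omega},
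$$

where

$$
V=e^{-\tau A'/2}\,e^{\omega D/2}\,e^{\zeta H}\,e^{\omega D/2}\,e^{-\tau A'/2}.
$$

This product is symmetric, and its Hermitian exponents add up to $\tau(-A'+D+H)=0$. The constants $a$ and $b$ contribute only a phase. So Lemma 2 applies, with

$$
r_0=3\tau,\qquad r^2\le(3\tau+|t|+|u|)^2\le11(\tau^2+t^2+u^2).
$$

Since $41\cdot3\cdot11=K$, the second bound in (4) gives $\log\|V\|\le\frac{\sigma^2}4(\tau^2+t^2+u^2)$. Therefore

$$
\big\|e^{-\tau A'/2}T_+e^{-\tau A'/2}\big\|
\le\frac{e^{-\tau x/2+5\sigma^2\tau^2/4}}{4\pi^2\tau^2}\iint e^{-\sigma^2(t^2+u^2)/4}dt\,du
=\frac{e^{-\tau x/4}}{\pi\sigma^2\tau^2}\le e^{-\tau x/4}.
$$

Let $\Pi=\Pi^{A'}_{\le0}$. Since $\|e^{\tau A'/2}\Pi\|\le1$, we get $\|\Pi T_+\Pi\|\le e^{-\tau x/4}$. Now write

$$
T_+=\Pi T_+\Pi+(1-\Pi)T_++\Pi T_+(1-\Pi).
$$

The Cauchy–Schwarz inequality gives

$$
\operatorname{tr}(\rho T_+)\le e^{-\tau x/4}+2\|T_+\|\sqrt{\Pr(A>a)} .
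$$

Exchanging $A'$ and $B'$ gives the corresponding bound for $T_-$. Finally, $\tau x=(20K)^{-1/2}(x/\xi)^{3/2}$, so (11) implies (5). $\square$

### 5.4. Proof of Proposition 2

Keep $A',B',H$ as above, but now set $\sigma^2=136\eta^2$ and $\tau=x/(3\sigma^2)$. We may assume $x\ge3\sigma$, so that $\sigma\tau\ge1$. Let $\chi=\Phi((x/2-A')/\sigma)$.

By (3), with $r^2\le(4\tau+|t|)^2\le17(\tau^2+t^2)$,

$$
\log\big\|e^{2\tau H}e^{-(\tau+it)A'}e^{-\tau B'}\big\|\le\frac{\sigma^2}4(\tau^2+t^2).
$$

Inserting this into (2) gives

$$
\big\|\Pi^{2H}_{\ge x}\,\chi\,\Pi^{B'}_{\le0}\big\|
\le e^{-\tau x}\big\|e^{2\tau H}\chi e^{-\tau B'}\big\|
\le\frac{e^{-\tau x/2+3\sigma^2\tau^2/4}}{\sqrt\pi\,\sigma\tau}\le e^{-x^2/(12\sigma^2)}. \tag{12}
$$

Let $\psi$ be a purification of $\rho$, and put $\psi_B=\Pi^{B'}_{>0}\psi$. Then

$$
\psi=\big[(1-\chi)\psi+\chi\psi_B\big]+\chi\,\Pi^{B'}_{\le0}\psi. \tag{13}
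$$

We have $0\le\chi\le1$ and $1-\chi\le\Pi^{A'}_{>0}+e^{-x^2/(8\sigma^2)}$. Convexity of $|\cdot|^2$, applied in an eigenbasis of $\chi$, gives

$$
\|(1-\chi)\psi+\chi\psi_B\|^2\le\langle\psi,(1-\chi)\psi\rangle+\langle\psi_B,\chi\psi_B\rangle\le\epsilon+e^{-x^2/(8\sigma^2)}.
$$

Applying $\Pi^{2H}_{\ge x}$ to (13) and using (12) completes the proof. $\square$

### 5.5. Proof of Theorem 3

Consider the state $\rho'=e^{-M(A,\tau)}e^{\tau A/2}\rho\,e^{\tau A/2}$. Jensen's inequality gives

$$
\sum_jw_j\log\operatorname{tr}\big(\rho'e^{\tau(A_j-A)}\big)\ge\tau\sum_jw_j\operatorname{tr}\big(\rho'(A_j-A)\big)=0. \tag{14}
$$

The positive operator

$$
V_j=e^{-\tau A_j/2}\,e^{\tau A/2}\,e^{\tau(A_j-A)}\,e^{\tau A/2}\,e^{-\tau A_j/2}
$$

is a symmetric product whose exponents add up to zero. Since $(A_j-A)/2\in\mathcal F$, Lemma 2 applies with $r=4|\tau|$ and gives $\log\|V_j\|\le256\xi^3|\tau|^3$. Equivalently,

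$$
e^{\tau A/2}e^{\tau(A_j-A)}e^{\tau A/2}\le e^{256\xi^3|\tau|^3}e^{\tau A_j}.
$$

Inserting this into (14) proves (6).

For (7), we have $M(A_j,\tau)\le\tau a_j$ when $\tau\ge0$. Markov's inequality bounds the probability by $\exp(-\tau x+256\xi^3\tau^3)$, and we choose $\tau^2=x/(768\xi^3)$. $\square$

### 5.6. Proof of Theorem 4

We represent permutation-symmetric states by polynomials. The two constraints become zeros of high order, and we place the remaining zeros by discretizing a logarithmic potential, as in weighted approximation theory [16]. Geometrically, the constraints exclude two spherical caps that overlap slightly. The same geometry occurs in the equilibrium problem of [17].

*Step 1: polynomials.* Let $\kappa=\tan(\pi/8)$ and $e_\pm=(|0\rangle\mp i\kappa|1\rangle)/\sqrt{1+\kappa^2}$. These vectors have orthogonal Bloch vectors. Hence a global rotation maps

$$
A=\sum_i|e_+\rangle\langle e_+|_i,\qquad B=\sum_i|e_-\rangle\langle e_-|_i
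$$

to $N/2+J_x$ and $N/2+J_y$, and it suffices to treat $A$ and $B$.

Let $L$ be a large absolute constant. The constants in Steps 1–4 do not depend on $L$ once it is large enough. Choose $s$ such that

$$
LN^{1/3}\le s\le N/L,\qquad r:=\frac{\kappa^2N}{1+\kappa^2}+s\in\mathbb N .
$$

With $\hat n=\sum_i|1\rangle\langle1|_i$, we have

$$
A+B-2(N-r)=2s-\sqrt2\,\hat n. \tag{15}
$$

Symmetric vectors $\psi$ correspond bijectively to polynomials of degree at most $N$ through

$$
F(z)=(\langle0|+z\langle1|)^{\otimes N}\psi=\sum_j\binom Nj^{1/2}\psi_jz^j ,
$$

where $\psi_j$ is the amplitude of the symmetric state with $\hat n=j$. The norm is

$$
\|\psi\|^2=\int_{\mathbb C}|F|^2d\Omega,\qquad d\Omega=\frac{N+1}\pi\frac{d^2z}{(1+|z|^2)^{N+2}} .
$$

The normalized symmetric eigenvector with $A=N-j$ corresponds to

$$
F_j(z)=\binom Nj^{1/2}(1+\kappa^2)^{-N/2}(\kappa+iz)^j(1-i\kappa z)^{N-j},
$$

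and for $B$ one replaces $i$ by $-i$. Consequently, if $(\kappa^2+z^2)^r$ divides $F$, then $A\le N-r$ and $B\le N-r$ hold with certainty.

*Step 2: choice of the zeros.* Put

$$
\ell^2=\frac{\sqrt2s}{N-\sqrt2s},\qquad R=N\ell^3 .
$$

Then $R$ is comparable to $s^{3/2}/\sqrt N$. Taking $L$ large makes $R$ large and $\ell$ small. Let $\mu$ be the signed measure on $\mathbb R$ with density

$$
\mu'(t)=\frac\kappa\pi\Big[\frac{N-r}{1+\kappa^2t^2}-\frac r{\kappa^2+t^2}\Big]
=\frac{\kappa(1-\kappa^2)(N-\sqrt2s)}\pi\,\frac{t^2-\ell^2}{(1+\kappa^2t^2)(\kappa^2+t^2)} .
$$

Its total mass is $N-2r$. The second expression shows that $\mu([-2\ell,2\ell])$ and $\mu([2\ell,3\ell])$ are both positive and comparable to $R$. We can therefore choose $\beta\in[2\ell,3\ell]$ such that $\mu([\beta,\infty))$ is an integer and

$$
m:=\mu([-\beta,\beta])\ge9 .
$$

On $\{|t|\ge\beta\}$ the measure $\mu$ is positive. Divide this set into $N-2r-m$ intervals $I_j$ of mass one, and choose any $t_j\in I_j$. Define

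$$
F(z)=\gamma\,(\kappa^2+z^2)^r\prod_j(z-t_j),\qquad h=F/F_r,
$$

where $\gamma>0$ is fixed by $|h(i\ell)|=1$. The degree of $F$ is $N-m$, so $F$ defines a vector $\psi$ that satisfies both constraints. The rational function $h$ has no pole in the closed upper half-plane and is $O(|z|^{-m})$ at infinity.

*Step 3: an upper bound on $\|\psi\|$.* We claim that

$$
|h(z)|\le e^{CR}\frac\ell{|z+i\ell|}\qquad\text{for }\operatorname{Im}z\ge0. \tag{16}
$$

By the maximum principle for $(z+i\ell)h(z)$, it suffices to treat real $z$. The Poisson formulas for $\log|z+i\kappa|$ and $\log|z+i/\kappa|$ give

$$
\log|h(z)|=\sum_j\varphi(t_j)-\int\varphi\,d\mu,\qquad\varphi(t)=\log\frac{|z-t|}{|i\ell-t|}.
$$

Let $Z=|z+i\ell|\ge\ell$. On $[-\beta,\beta]$ we have $|\mu'|\le CR/\ell$. Treating $|z|\le6\ell$ and $|z|>6\ell$ separately shows that $\int_{-\beta}^\beta|\varphi-\log(Z/\ell)|\,dt\le C\ell$. Hence

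$$
-\int_{-\beta}^\beta\varphi\,d\mu\le-m\log(Z/\ell)+CR. \tag{17}
$$

For the remaining terms, put $\delta=\ell^3/Z^2$ and

$$
\tilde\varphi(t)=\log\frac{\max(|z-t|,\delta)}{|i\ell-t|}\ge\varphi(t).
$$

The difference $\tilde\varphi-\varphi$ has Lebesgue integral $2\delta$, and $|\mu'|\le CNZ^2$ on its support. Since each $I_j$ has mass one,

$$
\sum_j\Big[\varphi(t_j)-\int_{I_j}\varphi\,d\mu\Big]\le\operatorname{TV}(\tilde\varphi)+CNZ^2\delta=\operatorname{TV}(\tilde\varphi)+CR, \tag{18}
$$

where TV denotes the total variation on $\mathbb R$.

The variation on $|t|\le2Z$ is at most $2\log(3Z/\delta)+2\log(3Z/\ell)$. For $|t|>2Z$ we have $|\tilde\varphi'(t)|\le2Z/t^2$. Thus $\operatorname{TV}(\tilde\varphi)\le8\log(Z/\ell)+C$. Since $m\ge9$, (17) and (18) prove (16).

The probability measure $|F_r|^2d\Omega$ has the form

$$
|F_r|^2d\Omega=\binom Nrv^r(1-v)^{N-r}\,\frac{(N+1)\,d^2z}{\pi(1+|z|^2)^2},\qquad
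v=\frac{|\kappa+iz|^2}{(1+\kappa^2)(1+|z|^2)}. \tag{19}
$$

The map $w=(\kappa+iz)/(1-i\kappa z)$ is a rotation of the Riemann sphere, and $v=|w|^2/(1+|w|^2)$. So $\vartheta=\arg w\in(-\pi,\pi]$ is uniformly distributed under (19). Also $|\vartheta|\le C|z|$, because $\vartheta$ is bounded, is smooth near $z=0$, and vanishes there. Using $|F(\bar z)|=|F(z)|$ and (16), we obtain

$$
\|\psi\|^2=2\int_{\operatorname{Im}z>0}|h|^2|F_r|^2d\Omega
\le e^{CR}\int_{-\pi}^{\pi}\frac{\ell^2\,d\vartheta}{\ell^2+c\vartheta^2}\le\ell\,e^{CR}. \tag{20}
$$

*Step 4: the weight at small $\hat n$.* Consider the rectangle

$$
z=t+iy,\qquad|t|\le\ell/4,\qquad0\le y\le N^{-1/2}.
$$

Since $N\ell^2\ge s\ge16$, it lies in the disc $\Delta=\{|z|^2\le\ell^2/8\}$. On the rectangle, $|v-r/N|\le C(N^{-1/2}+\ell^2)$. Stirling's formula gives

$$
\binom Nrv^r(1-v)^{N-r}\ge cN^{-1/2}e^{-CN(v-r/N)^2}\ge N^{-1/2}e^{-CR},
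$$

so the density in (19) is at least $\sqrt Ne^{-CR}$ there.

Fix $y$ in this range. By subharmonicity, the Poisson average of $\log|h(t+iy)|$ seen from $i\ell$ is at least $\log|h(i\ell)|=0$. By (16), the function $CR-\log|h|$ is nonnegative, and the Poisson kernel is at least $c/\ell$ on $|t|\le\ell/4$. It follows that the ordinary mean of $\log|h(t+iy)|$ over this interval is at least $-CR$. By Jensen's inequality, the mean of $|h|^2$ is at least $e^{-CR}$.

Integrating over $y$ gives $\int_\Delta|F|^2d\Omega\ge\ell e^{-CR}$. Together with (20), this reads

$$
\sum_jp_j|\psi_j|^2\ge e^{-C_1R}\|\psi\|^2,\qquad p_j:=\binom Nj\int_\Delta|z|^{2j}d\Omega\le1,
$$

with an absolute constant $C_1$. Since $(N+1)\ell^2\le2s$, for $j>s$ we have

$$
p_j\le\binom{N+1}{j+1}\Big(\frac{\ell^2}8\Big)^{j+1}\le(e/4)^s .
$$

As $R\le2s\ell$ and $\ell$ is small, this is at most $\frac12e^{-C_1R}$. In the normalized state, therefore, $\Pr(\hat n\le s)\ge\frac12e^{-C_1R}$. By (15),

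$$
\Pr\big(A+B\ge2(N-r)+s/2\big)\ge\tfrac12e^{-C_1R}.
$$

Finally, take the smallest $s\ge\max(2x,LN^{1/3})$ for which $r$ is an integer. For large $N$ and $x\le N/(4L)$, this $s$ is admissible, and $R\le C(1+x^{3/2}/\sqrt N)$. $\square$

### 5.7. Proof of Theorem 5

We first treat the canonical pair $q$ and $p=-i\,d/dq$ on $L^2(\mathbb R)$. Write $\epsilon=e^{-2\pi\nu}$, and define on the upper half-plane

$$
u(z)=\frac{\nu^{1/4}}{\sqrt\pi\,(z+i\sqrt\nu)},\qquad\phi(z)=z^{i\nu}u(z),\qquad0\le\arg z\le\pi .
$$

Both functions belong to the Hardy space $H^2$, so their boundary values have only positive momenta. We have $\|u\|=1$ and $\|\phi\|^2=(1+\epsilon)/2$. In the normalized state $\phi$,

$$
\Pr(p<0)=0,\qquad\Pr(q<0)=\frac\epsilon{1+\epsilon}<\epsilon .
$$

Now $q+p=e^{-iq^2/2}\,p\,e^{iq^2/2}$, and $\bar u$ is a unit vector with only negative momenta. Hence

$$
\Pr(q+p<0)\ge\frac{|I|^2}{\|\phi\|^2},\qquad I=\int_{-\infty}^\infty e^{iq^2/2}q^{i\nu}u(q)^2dq .
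$$

The negative half-axis contributes at most $e^{-\pi\nu}$ to $|I|$. In the first quadrant the integrand is bounded and is $O(|z|^{-2})$ at infinity. We can therefore rotate the positive half-axis to $z=i\sqrt\nu\,t$. Its contribution has modulus

$$
\frac{e^{-\pi\nu/2}}\pi\left|\int_0^\infty\frac{e^{i\nu(\log t-t^2/2)}}{(1+t)^2}dt\right|
=\frac{e^{-\pi\nu/2}}{4\sqrt{\pi\nu}}\,(1+o(1))\qquad(\nu\to\infty).
$$

This is the stationary phase formula at $t=1$, where the phase has second derivative $-2$. Away from $t=1$, one integration by parts gives $O(1/\nu)$, because $t/[(1-t^2)(1+t)^2]$ has bounded variation there and vanishes at $0$ and $\infty$. Thus, for small $\epsilon$,

$$
\Pr(q+p<0)\ge(1+o(1))\frac{e^{-\pi\nu}}{8\pi\nu}
=(1+o(1))\frac{\sqrt\epsilon}{4\log(1/\epsilon)}>\frac{\sqrt\epsilon}{5\log(1/\epsilon)} .
$$

The reflection $q\mapsto-q$ turns these lower tails into upper tails. Both required inequalities are strict. They therefore persist when we approximate the state by a finite combination of Hermite functions.

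To pass to spins we use the Holstein–Primakoff limit [18]. Map the $j$th Hermite function to the symmetric $N$-qubit state $|j\rangle$ with $j$ spins down. Since

$$
(J_x+iJ_y)|j\rangle=\sqrt{j(N-j+1)}\,|j-1\rangle ,
$$

all moments of $J_x$, $J_y$ and $J_x+J_y$, rescaled by $\sqrt{2/N}$, converge to those of $q$, $p$ and $q+p$. Each limiting density is a polynomial times a Gaussian, so it is determined by its moments and has no atoms. As $x_N/\sqrt N\to0$, the three probabilities in the theorem converge to their canonical counterparts. $\square$

### 5.8. Proof of Corollary 6

Part 1 follows from Theorem 4, and part 2 from Theorems 1 and 5. The upper bound in part 3 is Proposition 2. For the lower bound, take $A=\sum_i\sigma_i^z$, $B=0$ and $a=b=0$. Let all spins be up with probability $\epsilon$ and all down otherwise. $\square$

## 6. Summary and future work

For two few-body observables of bounded local strength, small upper tails force a small upper tail of the sum, in every state, once the margin is much larger than $N^{1/3}$. This scale cannot be lowered, even for collective spin components. Between $N^{1/3}$ and $\sqrt N$, noncommutativity changes the power of $\epsilon$ in the union bound from $1$ to $1/2$.

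Three questions remain open. First, the bounds in the intermediate regime differ by a factor of order $\log(1/\epsilon)$. Second, Theorem 1 treats two observables. It can be iterated for any fixed number, but each step halves the power of $\epsilon$, and we do not know whether the square root persists. Third, Theorem 4 gives a positive probability of overshooting at the scale $N^{1/3}$. We do not know whether that probability can approach one for margins that grow much more slowly.
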